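# Time-Reversed Residuals Are More Gaussian: Vector Processes and Noise without Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the standardized time-reversed residuals of a causal linear process with finite variance are at least as close to a Gaussian as the noise that drives it, in any dimension. Hernández-Lobato, Morales-Mombiela and Suárez conjectured this effect and established it for scalar AR(1) processes with finite cumulants. We show that every cumulant tensor that exists is contracted, and that the Wasserstein distance to the Gaussian decreases strictly unless the process is reversible. For vector autoregressions we then remove the moment assumptions by working with the least-squares residuals of a finite sample. If the last coefficient matrix is invertible, a single Gaussianity measure identifies the direction of time, with probability tending to one, for *every* nondegenerate non-Gaussian noise with a logarithmic moment. The Gaussian-kernel MMD and the energy distance do not have this property.

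## 1 Introduction

A record of a time series may be presented in its true order or backward. Deciding which is a basic test case for causal inference [Peters *et al.*, 2009]. The rule of [Hernández-Lobato *et al.*, 2011] fits a linear model both ways and prefers the ordering with the less Gaussian residuals. It rests on their Theorem 3.1: in a scalar AR(1) process, time reversal shrinks the residual cumulants of order above two, provided that they exist. Those authors expected the same for ARMA and vector AR processes. They also reported that the rule works when the noise has no cumulants.

We prove precise versions of both statements. The first is a comparison of distributions, valid for all causal linear processes with finite variance. The second cannot be a comparison of distributions, because with Cauchy noise the two residual distributions differ only in scale. We obtain it by comparing the two residual *samples* of a vector autoregression. No density, mixing condition or regularity of the tails is required, and the components of the noise may be dependent and have tails of different weights. Together the two results give a consistent decision rule for all non-Gaussian noise (Theorem 3.3).

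## 2 Reversibility in Vector Time Series

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm of a tensor. Consider the causal linear process in $\mathbb R^d$

$$X_t=\sum_{j\ge0}\Psi_j\epsilon_{t-j},\qquad \Psi_0=I,\qquad \psi:=\sum_j\|\Psi_j\|^2<\infty. \tag{1}$$

In this section the noise is i.i.d. with mean zero and nonsingular covariance $\Sigma$. All causal vector ARMA processes, invertible or not, have this form.

The *time-reversed residual* $\tilde\epsilon_t$ is the error of the best linear predictor of $X_t$ from $X_{t+1},X_{t+2},\dots$. Its covariance $\tilde\Sigma$ is nonsingular. Indeed, $\det\sum_j\Psi_jz^j$ is a nonzero function in the Hardy class $H^{2/d}$, so the spectral density has an integrable log-determinant. The same then holds for the reversed process, and this is the condition for a nonsingular prediction error [Wiener and Masani, 1957].

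Set $\eta_t=\Sigma^{-1/2}\epsilon_t$ and $\tilde\eta_t=\tilde\Sigma^{-1/2}\tilde\epsilon_t$. In the spirit of [Peters *et al.*, 2009], we call the process *reversible* if $\{\tilde\eta_t\}$ is i.i.d.

**Lemma 2.1.** *There are matrices $B_j$, $j\in\mathbb Z$, determined by $\{\Psi_j\}$ and $\Sigma$, such that $\sum_jB_je^{ij\omega}$ is unitary for almost every $\omega$ and*

$$\tilde\eta_t=\sum_jB_j\eta_{t-j},\qquad \eta_t=\sum_jB_j^\top\tilde\eta_{t+j},\qquad \sum_jB_jB_j^\top=\sum_jB_j^\top B_j=I. \tag{2}$$

*Proof.* The first identity expands $\tilde\eta_t$ in the orthonormal components of $\{\eta_s\}$. Since $\{\tilde\eta_t\}$ is uncorrelated with identity covariance, the transfer function times its adjoint is $I$. Being square, it is unitary. This gives the other identities. □

We put $\beta=\max_j\|B_j\|\le1$, and write $B(\Sigma)$ and $\beta(\Sigma)$ when the dependence on $\Sigma$ matters. An important case of (1) is the VAR($p$) process

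$$X_t=\sum_{i=1}^p\Phi_iX_{t-i}+\epsilon_t, \tag{3}$$

where $p\ge1$ and $\Phi(z)=I-\sum_i\Phi_iz^i$ is invertible for $|z|\le1$. The residual of $X_{t-p}$ on $X_{t-p+1},\dots,X_t$ is orthogonal to all later noise, hence to all later values of the process. It therefore equals $\tilde\epsilon_{t-p}$. For (3) we shift the index of $B$ so that

$$\tilde\eta_{t-p}=\sum_{j\ge0}B_j\eta_{t-j}.$$

In a scalar AR(1) process with coefficient $\phi$, we have $B_0=-\phi$ and $B_j=(1-\phi^2)\phi^{j-1}$ for $j\ge1$.

**Lemma 2.2.** *For the process (3), let $D=(I-B_0^\top B_0)^{1/2}$. For every unit vector $u$,*

$$|B_0u|\ge|\det\Phi_p|,\qquad |Du|^2\ge\frac{(u^\top\Sigma^{1/2}u)^2}{\psi\|\Sigma\|}.$$

*Proof.* We have $B_0=\mathbf E[\tilde\eta_{t-p}\eta_t^\top]=-\tilde\Sigma^{1/2}\Phi_p^\top\Sigma^{-1/2}$. By the Schur complement formula, $\det\Sigma$ and $\det\tilde\Sigma$ both equal the ratio of the covariance determinants of $p+1$ and of $p$ consecutive values. Thus $|\det B_0|=|\det\Phi_p|$. No singular value of $B_0$ exceeds one, so the first bound follows.

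The variable $u^\top\eta_t$ lies in the span of $X_{t-p},\dots,X_t$. This is the orthogonal sum of the span of $\tilde\eta_{t-p}$ and the span of $X_{t-p+1},\dots,X_t$. The two projections of $u^\top\eta_t$ have variances $|B_0u|^2$ and $|Du|^2$. The latter is at least the squared correlation of $u^\top\eta_t$ with $u^\top X_t$. Their covariance is $u^\top\Sigma^{1/2}u$, and $\mathrm{var}(u^\top X_t)\le\psi\|\Sigma\|$. □

## 3 Main Result

We begin with the distributions of the residuals. Let $\kappa_n(Y)$ be the cumulant tensor of order $n$ of a random vector $Y$. Let

$$W(Y)=\min\,(\mathbf E|Y-Z|^2)^{1/2},$$

where the minimum is over all couplings of $Y$ with $Z\sim\mathcal N(0,I)$. If $\mathbf E|Y|^2<\infty$, the optimal coupling is unique and has the form $Y=T(Z)$ [Brenier, 1991].

**Theorem 3.1.** *Consider the process (1) with finite variance.*

*(a) If $n\ge3$ and $\mathbf E|\epsilon_t|^n<\infty$, then $\|\kappa_n(\tilde\eta_t)\|_F\le\beta^{n-2}\|\kappa_n(\eta_t)\|_F$.*

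*(b) $W(\tilde\eta_t)\le W(\eta_t)$, with equality if and only if the process is reversible.*

*(c) For the process (3) with $\det\Phi_p\ne0$, we have $\beta<1$, and equality in (b) holds only for Gaussian noise.*

*Proof.* (a) The series for $\tilde\eta_t$ converges in $L^n$ by Rosenthal's inequality. Hence $\kappa_n(\tilde\eta_t)=\sum_jB_j^{\otimes n}\kappa_n(\eta_t)$. Let $A\cdot_iU$ denote the action of a matrix $A$ on the $i$-th index of a tensor $U$. Moving the first factor $B_j$ across the inner product, and bounding the last $n-2$ factors by $\beta$, gives

$$|(U,B_j^{\otimes n}U')|\le\beta^{n-2}\,\|B_j^\top\cdot_1U\|_F\,\|B_j\cdot_2U'\|_F.$$

By (2), the squares of the two norms sum over $j$ to $\|U\|_F^2$ and $\|U'\|_F^2$. The Cauchy–Schwarz inequality yields

$$\Big\|\sum_jB_j^{\otimes n}\Big\|\le\beta^{n-2}. \tag{4}$$

(b) Realize the noise as $\eta_t=T(Z_t)$, with $T$ optimal and $\{Z_t\}$ i.i.d. $\mathcal N(0,I)$. By unitarity, $\tilde Z_t=\sum_jB_jZ_{t-j}$ is also i.i.d. $\mathcal N(0,I)$. The differences $\eta_t-Z_t$ are i.i.d. and centered, with some covariance $\Gamma$. Therefore

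$$W(\tilde\eta_t)^2\le\mathbf E|\tilde\eta_t-\tilde Z_t|^2=\sum_j\mathrm{tr}(B_j\Gamma B_j^\top)=\mathrm{tr}\,\Gamma=W(\eta_t)^2.$$

If equality holds, the coupling $(\tilde\eta_t,\tilde Z_t)$ is optimal. Then $\tilde\eta_t=\tilde T(\tilde Z_t)$ for one map $\tilde T$ and all $t$, so $\{\tilde\eta_t\}$ is i.i.d. Conversely, if $\{\tilde\eta_t\}$ is i.i.d., the same argument applied to the second identity in (2) gives the opposite inequality.

(c) By Lemma 2.2, $B_0$ is invertible and $\|B_0\|<1$. For $j\ge1$, (2) gives $\|B_j\|^2\le1-(\det\Phi_p)^2$. Thus $\beta<1$.

Suppose that equality holds in (b). The vectors $U=B_0Z_0$ and $U'=\sum_{j\ge1}B_jZ_{-j}$ are independent nondegenerate Gaussians, and

$$\tilde T(U+U')=B_0T(B_0^{-1}U)+\sum_{j\ge1}B_j\eta_{-j}.$$

Conditioning on $(U,U')$ gives $\tilde T(x+y)=B_0T(B_0^{-1}x)+h(y)$ for almost all $(x,y)$, where all three functions are locally integrable. Differentiate once in $x$ and once in $y$, in the sense of distributions. All second derivatives of $\tilde T$ vanish. So $\tilde T$, and then $T$, is affine, and the noise is Gaussian. □

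For a scalar AR(1) process, $\sum_jB_j^n$ is the coefficient $c_n(\phi)$ of [Hernández-Lobato *et al.*, 2011]. Their theorem is thus a case of (a) and (c).

We now drop the assumption of finite variance.

**Assumption A.** The process is the causal solution of (3). The noise is i.i.d., is not supported on an affine hyperplane, and satisfies $\mathbf E\log^+|\epsilon_t|<\infty$.

The logarithmic moment makes the series (1) converge. Suppose that we observe $X_{1-p},\dots,X_N$. For $t=1,\dots,N$, regress $X_t$ on the $p$ preceding values and $X_{t-p}$ on the $p$ following values, by least squares with an intercept. Let $e_t$ and $\tilde e_t$ be the respective residuals, each multiplied by the inverse square root of its sample covariance.

For a sample $y=(y_1,\dots,y_N)$ write $\langle y\rangle=N^{-1}\sum_ty_t$ and $m_n[y]=\langle|y|^n\rangle$. Let $\kappa_n[y]$ and $W[y]$ be the values of $\kappa_n$ and $W$ at its empirical distribution. For a standardized sample, $m_4$ is the kurtosis of [Mardia, 1970]. Finally, let $S$ be the sample covariance of $\epsilon_1,\dots,\epsilon_N$. All sample covariances use the divisor $N$.

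**Theorem 3.2.** *Under Assumption A, the following hold as $N\to\infty$.*

*(a) For every $n\ge3$,*

$$\|\kappa_n[\tilde e]\|_F\le\beta(S)^{n-2}\|\kappa_n[e]\|_F+O_P(N^{-1/n})\,m_n[e].$$

*If $d=1$, then $\kappa_n[\tilde e]=c_n\kappa_n[e]+O_P(N^{-1/n})\,m_n[e]$, where $c_n=\sum_jB_j^n$ depends only on $\Phi$.*

*(b) $m_4[\tilde e]\le m_4[e]+O_P(1)$. If $\det\Phi_p\ne0$ and $\mathbf E|\epsilon_t|^4=\infty$, then $m_4[e]-m_4[\tilde e]\to\infty$ in probability.*

*(c) $W[\tilde e]\le W[e]+O_P(N^{-\alpha})$, where $\alpha>0$ depends only on $d$.*

The proof is in Appendix A. We condition on the unordered noise values, so that their order is a uniform random permutation whatever their distribution. The reversed residuals then behave like the standardized noise passed through the filter $B(S)$. The main difficulty is that $S$ can be arbitrarily ill-conditioned, so $B(S)$ need not converge and Lemma 2.2 no longer keeps $\beta(S)$ away from one. Part (b) overcomes this with an absolute error bound, although $m_4[e]$ may be of order $N$.

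Define the Gaussianity measure

$$\mathcal G[y]=W[y]+\frac{m_4[y]}{\log N}. \tag{5}$$

**Theorem 3.3.** *Under Assumption A, suppose that either*

*(i) $\det\Phi_p\ne0$ and the noise is not Gaussian, or*

*(ii) the noise has finite variance and the process is not reversible.*

*Then $\mathbf P(\mathcal G[\tilde e]<\mathcal G[e])\to1$.*

*Proof.* Assume (ii). Because of the intercept, we may take the noise to be centered. By the ergodic theorem, the fitted coefficients and residual covariances converge to their population values. So $\langle|e_t-\eta_t|^2\rangle$ and $\langle|\tilde e_t-\tilde\eta_{t-p}|^2\rangle$ tend to zero. The empirical distributions of $\eta_t$ and $\tilde\eta_t$ converge weakly and in second moments, hence in Wasserstein distance. By Theorem 3.1(b), $W[e]-W[\tilde e]$ has a positive limit. By Theorem 3.2(b), $(m_4[e]-m_4[\tilde e])/\log N\ge-o_P(1)$. The claim follows.

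Assume (i). If the variance is finite, (ii) holds by Theorem 3.1. Otherwise, parts (b) and (c) of Theorem 3.2 give

$$(\mathcal G[e]-\mathcal G[\tilde e])\log N\ge m_4[e]-m_4[\tilde e]-o_P(1)\to\infty.\qquad\square$$

Fitting too high an order only shifts the index of $B$. The condition on $\Phi_p$ can therefore be placed on the last nonzero coefficient. For $d=1$, it says only that the series is not i.i.d. Reversible processes, including Gaussian ones, have to be excluded: their time reversal is again a causal VAR($p$) process, and no rule can be consistent for both.

## 4 Gaussianity Measures

Two measures were proposed in [Hernández-Lobato *et al.*, 2011]. The first is the fourth cumulant, whose use we can now justify when it is undefined.

**Corollary 4.1.** *Under Assumption A, let $d=1$ and $\Phi_p\ne0$. Unless $\kappa_4(\epsilon_t)$ exists and equals zero,*

$$\kappa_4[\tilde e]/\kappa_4[e]=c_4+O_P(N^{-1/4}),\qquad 0<c_4<1.$$

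*Proof.* We have $\kappa_4[e]=m_4[e]-3$. If the fourth moment is finite, $m_4[e]$ has a limit different from 3. Otherwise it diverges, by Theorem 3.2(b). In both cases $m_4[e]/|\kappa_4[e]|=O_P(1)$, and Theorem 3.2(a) applies. Also $c_4\le\beta^2<1$. □

The second is the Maximum Mean Discrepancy (MMD) with a Gaussian kernel of width $\sigma$. For a variable $Y$ with characteristic function $f$, its square is proportional to

$$Q(Y)=\int|f(t)-e^{-t^2/2}|^2\,w(t)\,dt,\qquad w(t)=e^{-\sigma^2t^2/2}.$$

The energy distance, used in [Hernández-Lobato *et al.*, 2016], corresponds to $w(t)=t^{-2}$. Neither can replace (5).

**Proposition 4.2.** *Fix either weight and an AR(1) coefficient $0<|\phi|<1$. There is a noise with a smooth symmetric density and Gaussian tails for which $Q(\tilde\eta_t)>Q(\eta_t)$. For the Gaussian kernel the ratio can be made arbitrarily large.*

*Proof.* Let $\chi\ne0$ be real, even, smooth and compactly supported, and let $h=\chi''*\chi''$. Its Fourier transform is $\hat h(t)=t^4\hat\chi(t)^2\ge0$. Given $K>0$, add $sh(x/K)/K$ to the $\mathcal N(0,1)$ density. For small $s>0$ the result is a density with mean zero, variance one and characteristic function

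$$f(t)=e^{-t^2/2}+s\hat h(Kt)\ge e^{-t^2/2}\big(1+s\hat h(Kt)\big).$$

The characteristic function $\prod_jf(B_jt)$ of $\tilde\eta_t$ is then at least $e^{-t^2/2}(1+s\sum_j\hat h(KB_jt))$. Dropping nonnegative cross terms and rescaling $t$, we get

$$\frac{Q(\tilde\eta_t)}{Q(\eta_t)}\ge\frac{\sum_j\int e^{-t^2/K^2}\hat h(B_jt)^2\,w(t/K)\,dt}{\int\hat h(t)^2\,w(t/K)\,dt}.$$

Let $K\to\infty$. By monotone convergence, the right side tends to $\sum_j|B_j|^{-1}=\infty$ for the Gaussian kernel. For the energy distance it tends to $\sum_j|B_j|=1+2|\phi|$. □

The functional $Q$ is continuous in Wasserstein distance. For this noise, therefore, the rule based on $Q$ selects the wrong direction with probability tending to one. The examples are very close to Gaussian, so they do not conflict with the good performance reported on common distributions.

## 5 Related Work

The conjecture for vector autoregressions is examined by simulation in [Morales-Mombiela *et al.*, 2013]. The closest theoretical work is [Hernández-Lobato *et al.*, 2016]. For a multivariate model of order one, these authors extend an argument of [Hyvärinen and Smith, 2013] to show that reversal does not lower the differential entropy of the residuals. They leave the contraction of the cumulant tensors as a conjecture. Theorem 3.1(a) proves it for standardized residuals, and Section 6.2 shows that it fails without standardization.

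In [Bauer *et al.*, 2016], the direction of vector ARMA processes is studied through independence tests, and the lack of a theory for the Gaussianity approach is pointed out. Their consistency theorem concerns uniformly mixing VAR(1) processes with finite variance. For $p=1$, the last claim of Theorem 3.1(c) also follows from part (b) and their Theorem 4.

The unitary filter of Lemma 2.1 is standard in stochastic realization theory; see [Georgiou and Lindquist, 2013]. The scalar form of (4) is the classical basis of blind deconvolution [Donoho, 1981; Cheng, 1990; Shalvi and Weinstein, 1990]. Contrasts for several mutually independent sources appear in [Comon, 1996].

The coupling in Theorem 3.1(b) comes from work on the central limit theorem [Tanaka, 1973; Johnson and Samworth, 2005]. Recently, [Laplante *et al.*, 2026] and [Jha *et al.*, 2026] used the strict decrease of $W$ under mixing of independent scalar sources for ICA. The former also recover causal orders from i.i.d. data with finite variance. We apply the coupling to matrix filters and arbitrary vector noise, where the case of equality turns out to be reversibility.

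For regularly varying tails there is a limit theory for moving averages and their sample kurtosis [Davis and Resnick, 1985; Matsui *et al.*, 2023]. Within that class it would lead one to expect the limit in Corollary 4.1. Our proofs use instead the permutation approach to serial correlation of [Wald and Wolfowitz, 1943; Dufour and Roy, 1985].

## 6 Examples

We report no simulations. The following examples can be computed exactly.

### 6.1 Cauchy Noise

In an AR(1) process with symmetric Cauchy noise, $X_t-\phi X_{t+1}$ is distributed as $(\sum_j|B_j|)\epsilon_t=(1+2|\phi|)\epsilon_t$. No scale-invariant functional can distinguish the two residual distributions. Nevertheless, the ratio of the sample fourth cumulants tends to $c_4<1$ by Corollary 4.1. Both samples contain the same large shocks, and the reversed fit spreads each shock over several times. The Gaussianization reported for this noise in [Hernández-Lobato *et al.*, 2011] is thus a property of the pair of samples.

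### 6.2 A Bivariate Process

Let $a,b>0$ with $a^2+b^2=1$, and let $\eta_t$ have independent standardized components. Put $X^1_t=\eta^1_t$ and $X^2_t=aX^1_{t-1}+b\eta^2_t$. Then $X_t$ has identity covariance, which is the normalization of [Hernández-Lobato *et al.*, 2016]. The residuals are $\epsilon_t=(\eta^1_t,b\eta^2_t)$ and $\tilde\epsilon_t=(b\tilde\eta^1_t,\tilde\eta^2_t)$, where

$$\tilde\eta_t=(b\eta^1_t-a\eta^2_{t+1},\;a\eta^1_{t-1}+b\eta^2_t).$$

If $\eta^1_t$ is Gaussian, then $\|\kappa_n(\tilde\epsilon_t)\|_F=(1+a^{2n})^{1/2}\|\kappa_n(\epsilon_t)\|_F$ for $n\ge3$. So the cumulants of unstandardized residuals can grow.

If instead $a=b$ and the two components have the same distribution, then $\beta=2^{-1/2}$ and $\kappa_n(\tilde\eta_t)=\beta^{n-2}\kappa_n(\eta_t)$ for even $n$. The bound in Theorem 3.1(a) is thus attained.

## 7 Concluding Remarks

The Gaussianization conjecture holds for every causal linear process with finite variance, both for cumulant tensors and for the Wasserstein distance, once the residuals are standardized. For vector autoregressions it persists in the fitted residuals when the noise has no moment of positive order, and it yields a consistent rule. We have not treated fitted moving-average terms. We have also not proved consistency when the variance is infinite and the last nonzero coefficient matrix is singular.

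## A Derivations

This appendix proves Theorem 3.2. Constants $C$ depend only on $d$, $p$, $\Phi$ and the order of the moment considered. For random $b$, $O_P(b)$ denotes a quantity whose ratio to $b$ is bounded in probability.

### A.1 Random Permutations

The matrix $NS$ is nondecreasing in $N$ and almost surely becomes positive definite. Hence $\|S^{-1/2}\|=O(\sqrt N)$ almost surely. We work on the event that $S$ is invertible.

Let $\xi'_t=S^{-1/2}(\epsilon_t-\langle\epsilon\rangle)$ for $t\le N$. Let $\xi_t$ be the $N$-periodic sequence equal to $\xi'_t$ for $1\le t\le N$, and abbreviate $m_n=m_n[\xi]$. Then $m_n\ge1$ for $n\ge2$, and

$$\langle\xi\rangle=0,\quad\langle\xi\xi^\top\rangle=I,\quad|\xi_t|^2\le dN,\quad m_4\le d^2N,\quad m_6\le d^3N^2. \tag{6}$$

Let $\mathcal F$ be generated by the unordered sample $\{\epsilon_1,\dots,\epsilon_N\}$. Both $S$ and $m_n$ are $\mathcal F$-measurable. Breaking ties at random, we can write $\xi_t=x_{\pi(t)}$, where $x_1,\dots,x_N$ are $\mathcal F$-measurable and $\pi$ is a uniform permutation independent of $\mathcal F$. We denote expectation given $\mathcal F$ by $\mathbf E_\pi$, and write $\langle f\rangle$ for $\langle f(\xi)\rangle$.

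**Lemma A.1.** *Let $f_1,\dots,f_r$ be real functions determined by $\mathcal F$. Let $h_1,\dots,h_r$ be distinct modulo $N\ge2r$, and put $U_t=\prod_if_i(\xi_{t-h_i})$. Then*

$$\mathbf E_\pi|U_t|\le C\prod_i\langle|f_i|\rangle,\qquad \mathbf E_\pi\Big(\langle U\rangle-\prod_i\langle f_i\rangle\Big)^2\le\frac CN\prod_i\langle f_i^2\rangle.$$

*Proof.* Sampling $r$ indices without replacement has a bounded density with respect to sampling with replacement. This gives the first bound.

For the second, normalize $\langle f_i^2\rangle=1$ and put $P=\prod_i\langle f_i\rangle$, so that $|P|\le1$. Take $k\le2r$ functions $g_1,\dots,g_k$ from among the $f_i$. By inclusion–exclusion, the sum of $\prod_ig_i(x_{s_i})$ over distinct $s_1,\dots,s_k$ is a fixed linear combination, over partitions of $\{1,\dots,k\}$, of products of block sums $\sum_s\prod_{i\in b}g_i(x_s)$. The partition into singletons has coefficient one. In absolute value, a singleton contributes at most $N$ and a larger block at most $N^{|b|/2}\le N^{|b|-1}$. So the expected product at $k$ distinct positions is $\prod_i\langle g_i\rangle+O(1/N)$.

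It follows that $\mathbf E_\pi(U_s-P)(U_t-P)=O(1/N)$ when $U_s$ and $U_t$ involve disjoint positions. There are at most $r^2N$ other pairs $(s,t)$. Each contributes $O(1)$, by the first bound applied to the $f_i^2$. □

### A.2 Moments of Filtered Samples

Let $\mathcal R$ be the space of sequences $a=(a_j)_{j\ge0}$ of row vectors for which $\det\Phi(z)\sum_ja_jz^j$ is a polynomial of degree at most $dp$. Give it the $\ell^2$ norm $\|a\|_2$. This space is closed under $(a_j)\mapsto(a_{j+1})$. It is finite-dimensional and its elements decay geometrically, so for some fixed $\rho\in(0,1)$,

$$|a_j|\le C\rho^j\|a\|_2\qquad(a\in\mathcal R). \tag{7}$$

The space $\mathcal R$ does not depend on $S$, which is why our estimates are uniform in $S$.

A *filter* is a sequence $A$ of $d\times d$ matrices whose rows belong to $\mathcal R$. For a filter, or a single row, define

$$(L^\circ A)_t=\sum_jA_j\xi_{t-j},$$

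and let $LA$ be the sample $\sum_jA_j\xi'_{t-j}$, $1\le t\le N$, minus its mean. Put

$$Y_t=\sum_{j\ge0}\rho^j|\xi_{t-j}|,\qquad R=Y_0+\sum_{j\ge0}\rho^j|\xi'_{-j}|.$$

Then $\langle Y^n\rangle\le Cm_n$ and $\mathbf E_\pi Y_t\le C$. The sample $L^\circ A$ has mean zero, and $\xi_{t-j}=\xi'_{t-j}$ for $j<t$. So (7) gives

$$|(L^\circ A)_t|\le C\|A\|_2Y_t,\qquad|(LA-L^\circ A)_t|\le C\|A\|_2R\,(\rho^t+N^{-1}). \tag{8}$$

**Lemma A.2.** $R=O_P(1)$.

*Proof.* Consider the matrix with rows $(1,\epsilon_t^\top)$ for $t=-j,1,\dots,N$. The diagonal entries of the projection onto its column space are exchangeable and sum to at most $d+1$. By the Sherman–Morrison formula, the entry for $t=-j$ is $q/(1+q)$, where $q=(1+|\xi'_{-j}|^2)/N$. Since $\min(q,1)\le2q/(1+q)$,

$$\mathbf E\big[\min(|\xi'_{-j}|^2,N);\ \det S\ne0\big]\le2(d+1).$$

Outside an event of probability $O(N^{-1/2})$ we therefore have $|\xi'_{-j}|^2<N$ for all $j\le\sqrt N$. The same bound then shows that these terms contribute $O_P(1)$ to $R$.

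For the other terms write $\xi'_{-j}=\xi_1+S^{-1/2}(\epsilon_{-j}-\epsilon_1)$. Their sum is at most

$$O(\sqrt N)\,\rho^{\sqrt N/2}\sum_j\rho^{j/2}(1+|\epsilon_{-j}-\epsilon_1|).$$

The series is almost surely finite by the logarithmic moment, so this tends to zero. □

For $J=(j_1,\dots,j_n)$, let $|J|=\sum_ij_i$ and $M_J=\langle\xi_{t-j_1}\otimes\cdots\otimes\xi_{t-j_n}\rangle$. Let $M^*_J$ be the expectation of $\xi^*_{j_1}\otimes\cdots\otimes\xi^*_{j_n}$, where the $\xi^*_j$ are independent draws from the empirical distribution of $\xi$.

**Lemma A.3.** *For $n\ge2$, uniformly over filters of bounded norm,*

$$\langle(LA)^{\otimes n}\rangle=\langle(L^\circ A)^{\otimes n}\rangle+O_P(m_n/N), \tag{9}$$

$$\sum_J\rho^{|J|}\|M_J-M^*_J\|_F=O_P(N^{-1/n}m_n), \tag{10}$$

$$\kappa_n[LA]=\sum_jA_j^{\otimes n}\kappa_n[\xi]+O_P(N^{-1/n}m_n). \tag{11}$$

*Proof.* By (8), the error in (9) is at most

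$$CRN^{-1}\sum_t(\rho^t+N^{-1})(Y_t+R)^{n-1}.$$

Here $\sum_t\rho^tY_t^{n-1}\le(\sum_t\rho^{t/(n-1)}Y_t)^{n-1}=O_P(1)$ and $\langle Y^{n-1}\rangle\le Cm_n$. This proves (9).

By Hölder's inequality, $M_J$ and $M_J^*$ have norm at most $m_n$. So tuples with an index $\ge N$ contribute $O(\rho^Nm_n)$ to (10). Constant tuples contribute nothing. For any other tuple, apply Lemma A.1 to each entry of $M_J$. The $f_i$ are monomials whose degrees $n_i\le n-1$ sum to $n$.

We have $m_k\le m_n^{k/n}$ for $k\le n$. For $k>n$, the bound $|\xi_t|^n\le Nm_n$ gives $m_k\le N^{k/n-1}m_n^{k/n}$. At most one $2n_i$ exceeds $n$, so

$$\prod_i\langle f_i^2\rangle\le\prod_im_{2n_i}\le N^{1-2/n}m_n^2.$$

Hence $\mathbf E_\pi\|M_J-M^*_J\|_F\le CN^{-1/n}m_n$, which proves (10).

Expand $\langle(L^\circ A)^{\otimes k}\rangle=\sum_J(A_{j_1}\otimes\cdots\otimes A_{j_k})M_J$. By (7), (9) and (10), for $2\le k\le n$ the $k$-th moments of $LA$ and of $\sum_jA_j\xi^*_j$ are $O_P(m_n^{k/n})$ and differ by $O_P(N^{-1/n}m_n^{k/n})$. Both first moments vanish. A cumulant of order $n$ is a fixed linear combination of products of moments whose orders sum to $n$. The cumulant of $\sum_jA_j\xi^*_j$ is $\sum_jA_j^{\otimes n}\kappa_n[\xi]$, and (11) follows. □

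### A.3 The Residuals, and Parts (a) and (c)

From now on $B=B(S)$, and $\mathrm{Id}$ is the filter $(I,0,0,\dots)$.

**Lemma A.4.** *With probability tending to one, $e=LA^f$ and $\tilde e=LA^b$ up to orthogonal transformations of $\mathbb R^d$, where*

$$\|A^f-\mathrm{Id}\|_2+\|A^b-B\|_2=O_P(N^{-1/2}).$$

*If $d=1$, no transformation is needed.*

*Proof.* For $0\le i\le p$, the centered sample $X_{t-i}$ is the image under $L$ of the filter $z^i\Phi(z)^{-1}S^{1/2}$. Its rows lie in $\mathcal R$ by Cramer's rule. Let $V$, $V_f$ and $V_b$ be the spans of these rows for $0\le i\le p$, for $1\le i\le p$ and for $0\le i<p$, respectively.

The $\ell^2$ inner product on $V$ is the covariance in the model (3) with noise covariance $S$. By Section 2, the rows of $\mathrm{Id}$ and of $B$ are orthonormal bases of $V\ominus V_f$ and $V\ominus V_b$. The components of $e$ and $\tilde e$ are the images under $L$ of orthonormal bases of the corresponding complements for the inner product $\langle(La)(La')\rangle$.

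By (9) and (10) with $n=2$, the two inner products differ by at most $\tau\|a\|_2\|a'\|_2$, with $\tau=O_P(N^{-1/2})$. Suppose that $\tau$ is small, and work in the empirical inner product. The projection of each row of $B$ onto $V_b$ has norm $O(\tau)$. After these projections are subtracted, the Gram matrix of the rows is $I+O(\tau)$. Multiplying by its inverse square root gives $A^b=B+O(\tau)$. The same construction gives $A^f$. If $d=1$, all normalizing factors are positive, so no change of sign occurs. □

All the measures in Theorem 3.2 are orthogonally invariant, so we ignore the transformations. By (8), for $n\ge2$,

$$\langle|e-\xi|^n\rangle+\langle|\tilde e-L^\circ B|^n\rangle=O_P(m_n/N). \tag{12}$$

*Proof of Theorem 3.2(a).* We have $\|\kappa_n[\xi]\|_F\le Cm_n$. So (11) and Lemma A.4 give

$$\kappa_n[e]=\kappa_n[\xi]+O_P(N^{-1/n}m_n),\qquad\kappa_n[\tilde e]=\sum_jB_j^{\otimes n}\kappa_n[\xi]+O_P(N^{-1/n}m_n).$$

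By (12), $m_n[e]/m_n\to1$ in probability. Now apply (4). When $d=1$, the filter $B$ does not depend on $S$. □

*Proof of Theorem 3.2(c).* Draw an independent $\mathcal N(0,I)$ sample $Z'_1,\dots,Z'_N$. Let the permutation $\nu$ minimize $\sum_s|x_s-Z'_{\nu(s)}|^2$, and put $Z_t=Z'_{\nu(\pi(t))}$. The permutation $\nu\circ\pi$ is uniform and independent of $(\mathcal F,Z')$. So $Z$ is an i.i.d. Gaussian sample independent of $\mathcal F$. By optimality and the triangle inequality,

$$\langle|\xi-Z|^2\rangle^{1/2}\le W[\xi]+W[Z].$$

Circular convolution with $B$ is an orthogonal map of $(\mathbb R^d)^N$, since the discrete Fourier transform splits it into unitary blocks. This map is $\mathcal F$-measurable, so it sends $Z$ to another i.i.d. Gaussian sample $\tilde Z$. It sends $\xi$ to $L^\circ B$. Therefore

$$W[L^\circ B]\le\langle|\xi-Z|^2\rangle^{1/2}+W[\tilde Z]\le W[\xi]+W[Z]+W[\tilde Z].$$

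By Theorem 1 of [Fournier and Guillin, 2015], an i.i.d. standard Gaussian sample satisfies $\mathbf E\,W[Z]^2=O(N^{-2\alpha})$ for some $\alpha=\alpha(d)\in(0,1/2]$. Conclude with (12) for $n=2$. □

### A.4 The Kurtosis, and Part (b)

Define

$$g(x)=|x|^4-\sum_j|B_jx|^4=\sum_{j\ne k}|B_jx|^2|B_kx|^2,\qquad\Delta=\langle g(\xi)\rangle\ge0.$$

**Lemma A.5.** *We have $m_4[\tilde e]=m_4-\Delta+O_P(1+\sqrt\Delta)$ and $m_4[e]=m_4+O_P(1)$.*

*Proof.* We prove the first statement. The second follows from the same argument with $B$ replaced by $\mathrm{Id}$, for which $g=0$. Write $A=A^b=B+H$, with $\|H\|_2=O_P(N^{-1/2})$.

*Step 1: deterministic bounds.* For a unit vector $x$, let $l$ maximize $|B_lx|$. Put $u=B_lx$ and $\delta^2=1-|u|^2$. Then $\delta^2\le g(x)$. Since $x^\top B_l^\top u=|u|^2$, we have $|u|^2\le|B_l^\top u|\le|u|$. Together with (2), this gives

$$\sum_{j\ne l}|B_jx|^2=\delta^2,\qquad\sum_{j\ne l}|B_j^\top u|^2\le\delta^2,\qquad|B_l^\top u-x|\le\delta. \tag{13}$$

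The index $l$ is bounded, because $1\le|B_lx|\sum_j|B_jx|\le C\rho^l$. The sequence $(u^\top B_{l+1+j})_{j\ge0}$ lies in $\mathcal R$ and has norm at most $\delta$. So (7) and (13) give

$$|B_j^\top u|\le C\rho^j\delta\qquad(j\ne l). \tag{14}$$

*Step 2: expansion.* By (6) and (9), $m_4[\tilde e]=\langle|L^\circ A|^4\rangle+O_P(1)$. Expand this average over $J=(j_1,\dots,j_4)$. Any set of tuples with an index $\ge N$ contributes $O_P(N\rho^N)$, so such tuples may be included or omitted freely. Consider the other tuples. If no index occurs more than twice, the first bound of Lemma A.1 gives $\mathbf E_\pi\|M_J\|_F\le C$. These tuples contribute $O_P(1)$ in total.

*Step 3: an index occurs exactly three times.* Since $\langle\xi\rangle=0$, Lemma A.1 gives $\mathbf E_\pi\|M_J\|_F\le C(m_6/N)^{1/2}\le C\sqrt N$. Replacing $A$ by $B$ in these terms therefore costs $O_P(1)$. What remains is

$$4\sum_{j\ne k}\langle F_{jk}(\xi_{t-j})^\top\xi_{t-k}\rangle,\qquad F_{jk}(x)=|B_jx|^2B_k^\top B_jx.$$

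Use (13) if $j\ne l$ and (14) if $j=l$. By homogeneity,

$$|F_{jk}(x)|^2\le C\rho^{2(j+k)}|x|^2g(x)\qquad(x\in\mathbb R^d).$$

By (6), $\langle|F_{jk}|^2\rangle\le C\rho^{2(j+k)}N\Delta$. The functions $F_{jk}$ are determined by $\mathcal F$, so Lemma A.1 shows that the sum is $O_P(\sqrt\Delta)$.

*Step 4: all indices are equal.* These terms sum to $\sum_j\langle|A_j\xi|^4\rangle$. Return to the notation of Step 1 and put $r=N^{-1/2}\delta+N^{-1}$. The estimates below are uniform over unit vectors $x$. Expanding in $H$ and using (13),

$$\sum_j|A_jx|^4=\sum_j|B_jx|^4+4|u|^2\,u^\top H_lx+O_P(r). \tag{15}$$

To bound the middle term, we use the fact that $\tilde e$ has exactly the identity as its sample covariance. By (9),

$$|u|^2=\sum_j|A_j^\top u|^2+\sum_{j\ne k}u^\top A_jM_{(j,k)}A_k^\top u+O_P(N^{-1}).$$

In each off-diagonal term one index, say $j$, differs from $l$. For that index (14) gives $|A_j^\top u|\le C\rho^j(\delta+\|H\|_2)$. By (10) with $n=2$, the off-diagonal sum is $O_P(r)$. By (2) and (13),

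$$\sum_j|A_j^\top u|^2=|u|^2+2u^\top H_lx+O_P(r).$$

Comparing the last two displays gives $u^\top H_lx=O_P(r)$.

Thus the two sums in (15) differ by $O_P(r)$. For arbitrary $x$, homogeneity turns this into $O_P(N^{-1/2}|x|^2g(x)^{1/2}+N^{-1}|x|^4)$. Averaging over the sample,

$$\sum_j\langle|A_j\xi|^4\rangle=m_4-\Delta+O_P\big(\sqrt{m_4\Delta/N}+m_4/N\big).$$

By (6), the error is $O_P(1+\sqrt\Delta)$. □

**Lemma A.6.** *If $\det\Phi_p\ne0$ and $\mathbf E|\epsilon_t|^4=\infty$, then $\Delta\to\infty$ almost surely.*

*Proof.* Apply Lemma 2.2 with $\Sigma=S$. It gives

$$g(x)\ge2|B_0x|^2|Dx|^2\ge2(\det\Phi_p)^2|Dx|^4.$$

It therefore suffices to show that $\langle|D\xi|^4\rangle\to\infty$.

If the variance is finite, $S$ converges to a nonsingular matrix. The smallest singular value of $D$ then stays away from zero by Lemma 2.2, while $m_4\to\infty$ by the strong law.

Suppose that the variance is infinite. Since $N\,\mathrm{tr}\,S\ge\frac12\sum_{i\le N/2}|\epsilon_{2i}-\epsilon_{2i-1}|^2$, the largest eigenvalue $\lambda$ of $S$ tends to infinity. Let $u$ be a corresponding unit eigenvector. Lemma 2.2 gives $|Du|^2\ge1/\psi$, however ill-conditioned $S$ may be. Put

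$$y_t=u^\top\xi_t=\lambda^{-1/2}u^\top(\epsilon_t-\langle\epsilon\rangle).$$

Since $Du=\langle y\,D\xi\rangle$, Hölder's inequality gives

$$\psi^{-1/2}\le\langle|D\xi|^4\rangle^{1/4}\,\langle|y|^{4/3}\rangle^{3/4}.$$

It remains to show that the last factor tends to zero. Let $q_K$ be the fraction of times at which $|\epsilon_t|>K$. We use Jensen's inequality, and then Hölder's inequality on the pairs that involve such a time. Since $N^{-2}\sum_{s,t}|y_s-y_t|^2=2$,

$$\langle|y|^{4/3}\rangle\le N^{-2}\sum_{s,t}|y_s-y_t|^{4/3}\le(2K\lambda^{-1/2})^{4/3}+2^{2/3}(2q_K)^{1/3}.$$

Let $N\to\infty$ and then $K\to\infty$. □

*Proof of Theorem 3.2(b).* By Lemma A.5,

$$m_4[e]-m_4[\tilde e]=\Delta+O_P(1+\sqrt\Delta)\ge\Delta/2-O_P(1).$$

The first claim follows from $\Delta\ge0$, and the second from Lemma A.6. □

## References

[Bauer *et al.*, 2016] S. Bauer, B. Schölkopf, and J. Peters. The arrow of time in multivariate time series. In *ICML*, pages 2043–2051, 2016.

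[Brenier, 1991] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44:375–417, 1991.

[Cheng, 1990] Q. Cheng. Maximum standardized cumulant deconvolution of non-Gaussian linear processes. *Annals of Statistics*, 18:1774–1783, 1990.

[Comon, 1996] P. Comon. Contrasts for multichannel blind deconvolution. *IEEE Signal Processing Letters*, 3:209–211, 1996.

[Davis and Resnick, 1985] R. Davis and S. Resnick. Limit theory for moving averages of random variables with regularly varying tail probabilities. *Annals of Probability*, 13:179–195, 1985.

[Donoho, 1981] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, pages 565–608. Academic Press, 1981.

[Dufour and Roy, 1985] J.-M. Dufour and R. Roy. Some robust exact results on sample autocorrelations and tests of randomness. *Journal of Econometrics*, 29:257–273, 1985.

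[Fournier and Guillin, 2015] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.

[Georgiou and Lindquist, 2013] T. T. Georgiou and A. Lindquist. On time-reversibility of linear stochastic models. arXiv:1309.0165, 2013.

[Hernández-Lobato *et al.*, 2011] J. M. Hernández-Lobato, P. Morales-Mombiela, and A. Suárez. Gaussianity measures for detecting the direction of causal time series. In *IJCAI*, 2011.

[Hernández-Lobato *et al.*, 2016] D. Hernández-Lobato, P. Morales-Mombiela, D. Lopez-Paz, and A. Suárez. Non-linear causal inference using Gaussianity measures. *Journal of Machine Learning Research*, 17, 2016. arXiv:1409.4573.

[Hyvärinen and Smith, 2013] A. Hyvärinen and S. M. Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *Journal of Machine Learning Research*, 14:111–152, 2013.

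[Jha *et al.*, 2026] A. Jha, M. Besserve, and S. Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081, 2026.

[Johnson and Samworth, 2005] O. Johnson and R. Samworth. Central limit theorem and convergence to stable laws in Mallows distance. *Bernoulli*, 11:829–845, 2005.

[Laplante *et al.*, 2026] F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

[Mardia, 1970] K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika*, 57:519–530, 1970.

[Matsui *et al.*, 2023] M. Matsui, T. Mikosch, and O. Wintenberger. Self-normalized partial sums of heavy-tailed time series. arXiv:2303.17221, 2023.

[Morales-Mombiela *et al.*, 2013] P. Morales-Mombiela, D. Hernández-Lobato, and A. Suárez. Statistical tests for the detection of the arrow of time in vector autoregressive models. In *IJCAI*, 2013.

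[Peters *et al.*, 2009] J. Peters, D. Janzing, A. Gretton, and B. Schölkopf. Detecting the direction of causal time series. In *ICML*, pages 801–808, 2009.

[Shalvi and Weinstein, 1990] O. Shalvi and E. Weinstein. New criteria for blind deconvolution of nonminimum phase systems (channels). *IEEE Transactions on Information Theory*, 36:312–321, 1990.

[Tanaka, 1973] H. Tanaka. An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 27:47–52, 1973.

[Wald and Wolfowitz, 1943] A. Wald and J. Wolfowitz. An exact test for randomness in the non-parametric case based on serial correlation. *Annals of Mathematical Statistics*, 14:378–388, 1943.

[Wiener and Masani, 1957] N. Wiener and P. Masani. The prediction theory of multivariate stochastic processes, I. *Acta Mathematica*, 98:111–150, 1957.
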